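\documentclass[12pt]{article}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\T}{^{\mathsf T}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Diag}{Diag}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{A direct proof of Pe\~na's upper bound on the Hoffman constant for homogeneous inequality systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For $A\in\R^{m\times n}$, let $H_0(A)$ be the least constant such that
\[
\dist(u,\{x:Ax\le 0\})\le H_0(A)\cdot\dist(Au,\R^m_-)\quad\text{for all }u\in\R^n.
\]
Pe\~na obtained a computable upper bound on $H_0(A)$ by estimating three auxiliary Hoffman constants and combining them. We prove a sharper bound by writing down one feasible point near $u$. The proof uses an orthogonal projection and the fact that two probability vectors are at most $\sqrt2$ apart. We also obtain Pe\~na's inequality between $H_0(A)$ and the three constants, for general norms, without Farkas' lemma.
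\end{abstract}

\section{Introduction}

Hoffman~\cite{Hof} proved that the distance from a point to a nonempty polyhedron is at most a constant times the violation of the defining inequalities. The best constant is difficult to compute in general~\cite{KT,PVZ}. For homogeneous systems, Pe\~na~\cite{Pena} found a tractable upper bound, and Lu and Yang~\cite{LY} have used his results to analyze the primal-dual hybrid gradient method. The purpose of this paper is to give a simpler proof of that bound.

Let $A\in\R^{m\times n}$ have rows $a_1\T,\dots,a_m\T$, and put $P:=\{x:Ax\le0\}$. As in~\cite{Pena}, the norm on $\R^m$ is assumed to be \emph{monotone}: $|v|\le|v'|$ entrywise implies $\|v\|\le\|v'\|$. Subvectors are measured by padding them with zeros. Then $\dist(Au,\R^m_-)=\|(Au)^+\|$, and since $P$ is a cone, the \emph{homogeneous Hoffman constant} is
\begin{equation}\label{eq.H0}
H_0(A)=\sup\{\dist(u,P):\|(Au)^+\|\le1\}.
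\end{equation}
Its value is $0$ when $A$ is zero or has no rows.

The row indices have a unique \emph{canonical partition} $B\cup N$ for which the system
\begin{equation}\label{eq.partition}
A_B\hat x=0,\quad A_N\hat x<0,\qquad A_B\T\hat y=0,\quad \hat y>0
\end{equation}
is solvable. This fact is classical~\cite{Tuc}, and Proposition~\ref{prop.partition} supplies a proof. Put $L:=\{x:A_Bx=0\}$ and $K:=\{x:A_Nx\le0\}$, so that $P=L\cap K$. Let $\HH(L,K)$ be the least nonnegative constant such that
\[
\dist(u,L\cap K)\le\HH(L,K)\cdot\max\{\dist(u,L),\dist(u,K)\}\quad\text{for all }u\in\R^n.
\]

The main result of~\cite{Pena} has two forms. The \emph{abstract form}~\cite[Theorem 1]{Pena} is
\begin{equation}\label{eq.abstract}
H_0(A)\le\HH(L,K)\cdot\max\{H_0(A_N),H_0(A_B)\}.
\end{equation}
The \emph{computable form}~\cite[Algorithm 1]{Pena} is the bound announced in the title of that paper. It concerns the $\ell_\infty$ norm on $\R^m$ and the $\ell_2$ norm on $\R^n$. Take any $\bar y\in\R^B$ and $\bar x,q\in\R^n$ with
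\begin{gather}
\bar y>0,\qquad \1\T\bar y=1,\qquad A_B\T\bar y=0,\label{eq.y}\\
A_N\bar x\ge\1,\qquad q\in L,\qquad a_i\T q\ge\|a_i\|_2\ \text{ for } i\in N.\label{eq.xq}
\end{gather}
Suitable multiples of $\hat y$ and $-\hat x$ will do. Let $\bar Y:=\Diag(\bar y)$, and let $\sigma$ be the smallest positive singular value of $\bar YA_B$. We omit $\bar y$ if $B=\emptyset$, and we set $\sigma:=\infty$ whenever $L=\R^n$. The bound is
\begin{equation}\label{eq.computable}
H_0(A)\le(1+2\|q\|_2)\cdot\max\{\|\bar x\|_2,\,2/\sigma\}.
\end{equation}
(The vector $\bar z$ of~\cite{Pena} lists the coordinates of $q$ in an orthonormal basis of $L$.)

\medskip

The only proof of~\eqref{eq.computable} that we know of is Pe\~na's. It starts from~\eqref{eq.abstract}, bounds each of the three constants there by a max-min problem~\cite[Propositions 1, 2 and 4]{Pena}, and then estimates each of those problems. For $H_0(A_B)$, this takes a passage to dual norms followed by the construction of a ball inside a polytope. We replace the whole chain by two moves, applied to a point $u$ with $Au\le\1$.

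\medskip

First, project $u$ onto $L$. This moves $u$ by at most $\sqrt2/\sigma$, because $\bar YA_Bu$ is a difference of two probability vectors.

\medskip

Second, subtract a fixed vector $d\in L$ that is large enough to restore the inequalities in $N$.

\medskip

Section~\ref{sec.direct} carries this out, with no use of~\eqref{eq.abstract} or of any auxiliary Hoffman constant. Section~\ref{sec.general} proves~\eqref{eq.abstract} in full generality. The gain there is smaller: we remove Farkas' lemma, but the last step only unwinds definitions and is the same as Pe\~na's. Section~\ref{sec.procedure} describes the resulting procedure.

Both moves have precedents. Shifting along a strictly feasible direction is a standard device; see Robinson~\cite{Rob}, Ramdas and Pe\~na~\cite[Theorem 3]{RP}, and~\cite[Proposition 1]{Pena}. Using a dual vector to pass to a subspace where strict feasibility holds is the principle behind error bounds via facial reduction~\cite{Stu,Lou,NLL}. The matrix $\bar YA_B$ comes from~\cite{Pena}, and our estimate for the projection is a primal counterpart of the inscribed ball argument given there.

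\section{Upper bounds on $H_0(A)$}

\subsection{Upper bound on $H_0(A)$ from one feasible point}\label{sec.direct}

In this subsection $\R^m$ carries the $\ell_\infty$ norm and $\R^n$ the $\ell_2$ norm. The constraint in~\eqref{eq.H0} then reads $Au\le\1$.

\begin{proposition}\label{prop.direct}
Suppose $\bar y$ satisfies~\eqref{eq.y}, let $\rho:=\sqrt2/\sigma$, and suppose that
\begin{equation}\label{eq.d}
d\in L,\qquad a_i\T d\ge1+\rho\|a_i\|_2\ \text{ for } i\in N.
\end{equation}
Then $H_0(A)\le\sqrt{\rho^2+\|d\|_2^2}$.
\end{proposition}

\begin{proof}
Let $Au\le\1$, and let $w$ be the orthogonal projection of $u$ onto $L^\perp$. We claim that $\|w\|_2\le\rho$. This is clear if $L=\R^n$. Otherwise, by~\eqref{eq.y}, both $\bar y$ and $p:=\bar Y(\1-A_Bu)$ are nonnegative with entries summing to one. Since $L$ is the kernel of $\bar YA_B$, the claim follows from
\[
\sigma^2\|w\|_2^2\le\|\bar YA_Bu\|_2^2=\|\bar y-p\|_2^2\le\|\bar y\|_2^2+\|p\|_2^2\le2.
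\]
Now $x:=u-w-d$ lies in $L$, and for $i\in N$ we have
\[
a_i\T x\le1+\rho\|a_i\|_2-a_i\T d\le0.
\]
Hence $x\in P$, and $\|u-x\|_2^2=\|w\|_2^2+\|d\|_2^2\le\rho^2+\|d\|_2^2$.
\end{proof}

Each of the three possible outputs of Pe\~na's algorithm now follows from a choice of $d$.

\begin{theorem}[{\cite[Algorithm 1]{Pena}}]\label{thm.computable}
Suppose $\bar y,\bar x,q$ satisfy~\eqref{eq.y} and~\eqref{eq.xq}. Then~\eqref{eq.computable} holds. In addition, $H_0(A)\le2/\sigma$ if $N=\emptyset$, and $H_0(A)\le\|\bar x\|_2$ if $B=\emptyset$.
\end{theorem}

\begin{proof}
For $i\in N$ we have $\|\bar x\|_2\|a_i\|_2\ge a_i\T\bar x\ge1$. Thus $d:=(\|\bar x\|_2+\rho)\,q$ satisfies~\eqref{eq.d}, and
\[
H_0(A)\le\rho+(\|\bar x\|_2+\rho)\|q\|_2\le(1+2\|q\|_2)\cdot\max\{\|\bar x\|_2,\rho\}.
\]
This implies~\eqref{eq.computable} because $\rho\le2/\sigma$. If $N=\emptyset$, take $d:=0$. If $B=\emptyset$, then $\rho=0$ and we take $d:=\bar x$.
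\end{proof}

Proposition~\ref{prop.direct} can beat~\eqref{eq.computable} by an arbitrarily large factor. For $0<\epsilon<1$, consider
\[
A=\begin{bmatrix}1&\epsilon&0\\-1&\epsilon&0\\0&0&1\\0&0&-1\end{bmatrix}.
\]
Here $N=\{1,2\}$, $B=\{3,4\}$, $\bar y=(1/2,1/2)$ and $\rho=2$. Adding the first two rows shows that~\eqref{eq.xq} forces $\bar x_2,q_2\ge1/\epsilon$. So the right side of~\eqref{eq.computable} is at least $2/\epsilon^2$. Proposition~\ref{prop.direct} with $d=(0,4/\epsilon,0)$ gives $H_0(A)\le5/\epsilon$. This is the right order, since $u=(0,1/\epsilon,0)$ satisfies $Au\le\1$ while $x_2\le0$ on $P$.

\subsection{Upper bound on $H_0(A)$ for general norms}\label{sec.general}

We now construct the partition directly from $P$. Let $B$ be the set of indices $i$ such that $a_i\T x=0$ for all $x\in P$, and let $N$ be its complement. For each $i\in N$ choose a point of $P$ at which the $i$th inequality is strict. The sum $\hat x$ of these points satisfies $A_B\hat x=0$ and $A_N\hat x<0$.

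If $A_Bx\le0$, then $x+t\hat x\in P$ for large $t$, and so $A_Bx=A_B(x+t\hat x)=0$. Therefore
\begin{equation}\label{eq.L}
\{x:A_Bx\le0\}=L.
\end{equation}

The next proposition identifies $B,N$ with the canonical partition and provides the vector in~\eqref{eq.y}. The existence of $\hat y$ is Stiemke's lemma~\cite{Sti}. We prove it by the known device of minimizing a sum of exponentials; compare~\cite[Section 2.2]{BL}.

\begin{proposition}\label{prop.partition}
The system~\eqref{eq.partition} is solvable for this partition and for no other.
\end{proposition}

\begin{proof}
We have found $\hat x$. To find $\hat y$, assume $B\neq\emptyset$ and let $V:=A_B\R^n$. By~\eqref{eq.L}, every nonzero $v\in V$ has a positive entry. Compactness of the unit sphere gives $c>0$ with $\max_iv_i\ge c\|v\|_2$ on $V$. Hence $\sum_{i\in B}e^{v_i}$ attains its minimum over $V$. Its gradient $\hat y$ at a minimizer is positive and orthogonal to $V$, so $A_B\T\hat y=0$.

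Suppose $x',y'$ solve~\eqref{eq.partition} for a partition $B',N'$. Since $x'\in P$, we get $N'\subseteq N$. For $x\in P$, the nonpositive numbers $y_i'\,a_i\T x$ with $i\in B'$ sum to zero, so they all vanish. Thus $B'\subseteq B$, and the two partitions agree.
\end{proof}

The proof of the abstract form uses~\eqref{eq.L} but not $\hat y$.

\begin{theorem}[{\cite[Theorem 1]{Pena}}]\label{thm.abstract}
Inequality~\eqref{eq.abstract} holds for every $A\in\R^{m\times n}$, every norm on $\R^n$, and every monotone norm on $\R^m$.
\end{theorem}

\begin{proof}
If $\|(Au)^+\|\le1$, then $\|(A_Bu)^+\|\le1$ and $\|(A_Nu)^+\|\le1$ by monotonicity. By~\eqref{eq.H0} and~\eqref{eq.L}, the point $u$ is within $h:=\max\{H_0(A_N),H_0(A_B)\}$ of both $L$ and $K$. It is therefore within $\HH(L,K)\cdot h$ of $L\cap K=P$.
\end{proof}

\section{A shorter procedure to bound $H_0(A)$}\label{sec.procedure}

We return to the norms of Section~\ref{sec.direct}. The data in Proposition~\ref{prop.direct} can be obtained from one linear program and one singular value.

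\subsection*{Step 1: the partition}

Solve the following system, an unnormalized version of the one in~\cite[Section 3]{Pena}:
\begin{equation}\label{eq.LP}
A\T y=0,\qquad y\ge0,\qquad Ax\ge0,\qquad y+Ax\ge\1.
\end{equation}
Large multiples of $-\hat x$ and of $\hat y$, padded with zeros, show that it is feasible. Every solution has $y\T Ax=0$, so exactly one of $y_i$ and $a_i\T x$ is positive for each $i$. By Proposition~\ref{prop.partition}, the support of $y$ is $B$. Hence $x\in L$ and $A_Nx>0$.

\subsection*{Step 2: the radius $\rho$}

If $B\ne\emptyset$, then $\bar y:=y_B/(\1\T y_B)$ satisfies~\eqref{eq.y}. Compute $\rho=\sqrt2/\sigma$, which is $0$ when $L=\R^n$.

\subsection*{Step 3: the shift $d$}

If $N=\emptyset$, put $d:=0$. Otherwise~\eqref{eq.d} holds for
\[
d:=\Big(\max_{i\in N}\frac{1+\rho\|a_i\|_2}{a_i\T x}\Big)\,x.
\]

\subsection*{The complete procedure}

Algorithm~\ref{algo} collects these steps, and its output is an upper bound on $H_0(A)$ by Proposition~\ref{prop.direct}.

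\begin{algorithm}[ht]
\caption{Bounding $H_0(A)$ by a projection and a shift}\label{algo}
\begin{algorithmic}[1]
\State find a solution $(x,y)$ of~\eqref{eq.LP}, and set $B:=\{i:y_i>0\}$, $N:=\{i:y_i=0\}$
\State compute $\rho$ as in Step 2
\State compute $d$ as in Step 3
\State \Return $\sqrt{\rho^2+\|d\|_2^2}$
\end{algorithmic}
\end{algorithm}

The output depends on which solution of~\eqref{eq.LP} is found, and it may exceed Pe\~na's bound. To guarantee a value no larger than his, use his choice of $\bar y$ in Step 2, namely the maximizer of $\sum_{i\in B}\log\bar y_i$ subject to~\eqref{eq.y}. Then take the shortest $d$ satisfying~\eqref{eq.d} in Step 3. This vector is no longer than the one chosen in the proof of Theorem~\ref{thm.computable}, which gives the guarantee. Finding it takes one convex quadratic program, in place of the two in~\cite{Pena}.

\end{document}
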